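\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\bth}{\overline{\theta}}
\newcommand{\hth}{\widehat{\theta}}

\title{The Minimax Cost of Not Knowing the Workers\\ in Heterogeneous Crowdsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a requester who must label $N$ binary tasks of $S$ types by buying at most $T$ labels from $K$ workers. The reliability of a worker is unknown and depends on the task type. We ask how much higher the requester's error rate must be than that of the best fully adaptive strategy that knows every reliability. We show that, up to logarithmic factors, the minimax answer is
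\[
(SK/N)^{3/8}+(SK/T)^{1/3}
\]
when $S\geq2$, $SK\leq cN$ and $N\leq T\leq cN\sqrt K$, for an absolute constant $c$. The upper bound is attained by a polynomial-time method that sees no true label and never exceeds the budget. It assumes only that the average worker beats a coin by $1/(2\sqrt K)$. The lower bound rules out the square-root rate of bandit problems, and it persists when true labels can be bought from an expensive expert.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A requester in a crowdsourcing system makes three kinds of decisions: which worker to ask, when a task has enough labels, and how to divide the budget among tasks. All three depend on the reliability of the workers. Reliability varies with the type of the task, and since true labels are unavailable, it has to be learned from the agreement among workers.

\citet{zhang15} studied this \emph{heterogeneous} setting. They proposed bandit-based task assignment (BBTA) and bounded its regret by $O(\sqrt{TSK\ln K})$. The loss in this bound is disagreement with the method's own weighted vote, and the competitor is one fixed worker per task type. They note that the requester's real objective is the accuracy of the final labels under the budget, and they set it aside because the workers are not known beforehand. This leaves open how much accuracy that ignorance actually costs.

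Other work treats parts of this question. The budget needed for a target error is known up to constant factors when workers are drawn afresh from a population \citep{karger14,khetan16}. Good workers can be learned from gold-standard tasks \citep{ho13}, or without them if the competitor is a fixed set of workers \citep{liu15}. Optimal stopping is understood when reliabilities are given \citep{li17}. We know of no minimax result against a competitor that makes all three decisions optimally.

In this paper, we determine the minimax excess error against that competitor in the one-coin model of \citet{dawid79}. With $x=SK/N$ and $b=T/N$, it is $x^{3/8}+(x/b)^{1/3}$ up to logarithmic factors.

The exponents have the following informal explanation. Suppose that the best strategy stops on some tasks when its confidence is only $A\ll1$. A label on such a task is compared with a vote that is barely better than a guess, so it carries a fraction $A^2$ of the information it would carry next to the true label. Learning from these labels alone costs $\sqrt x/A$ in error. Buying extra labels to check the workers costs $(Ax)^{1/3}$. The two costs meet at $A=x^{1/8}$, where both equal $x^{3/8}$. If the best strategy asks a single worker, there is nothing to compare with, and this produces the second term.

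The main difficulty in attaining the rate is that most learning must come from labels that are bought anyway. These labels are selected by a stopping rule, which biases their agreement statistics. We show that the optimal test spends little of its cost near its stopping boundary. Away from the boundary, short groups of workers are observed without selection bias and can verify one another.

Section~\ref{sec:method} describes the method. Section~\ref{sec:theory} gives the upper and lower bounds. Section~\ref{sec:exist} compares them with existing results, and Section~\ref{sec:conclusion} concludes. The lemmas are proved in the Appendix.

\section{Task Assignment with Peer Verification}
\label{sec:method}

In this section, we state the problem and describe our method, peer-verified task assignment (PVTA).

\subsection{Problem Formulation}

There are $N$ tasks and $K\geq16$ workers. Task $i$ has a known context $s_i\in\{1,\ldots,S\}$ and an unknown true label $y_i^*$. The true labels are independent and uniform on $\{-1,1\}$. Worker $j$ would give task $i$ the label $y_{i,j}=y_i^*\xi_{i,j}$. The signs $\xi_{i,j}$ are independent of each other and of the true labels, and
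\[
\bE\,\xi_{i,j}=\theta_j^{s_i}\in[-1,1].
\]
Thus a spammer has reliability $\theta^s_j=0$, and a malicious worker has $\theta^s_j<0$. A strategy reveals entries $y_{i,j}$ one at a time at unit cost, in any adaptive order, and may return to earlier tasks. It must never spend more than $T\geq N$. In the end it outputs estimates $\widehat y_1,\ldots,\widehat y_N$.

Labels alone cannot distinguish $\theta^s$ from $-\theta^s$, so some condition is needed. We treat two alternative settings.
\begin{description}
\item[(M) Informative majority.] No true label is available, and $\sum_j\theta_j^s\geq\sqrt K$ for every $s$.
\item[(E) Expert.] The reliabilities are arbitrary, and the true label of any task can be bought at a price $G\leq K$, paid from the same budget.
\end{description}
We write $b=T/N$, $x=SK/N$ and $L=\lceil\log_2(NK)\rceil$. The letter $C$ denotes absolute constants that may change from line to line, while $C_1$ and $C_2$ are fixed and sufficiently large. The notation $\tO$ hides a factor $CL^C$. In describing the method we assume $x\leq1$, since otherwise guessing satisfies our bound.

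\subsection{Sequential Tests}

Consider a single task with true label $y^*$, labels $y_j$, and known reliabilities $\theta\in[-1,1]^K$. A \emph{test} is any adaptive, possibly randomized rule that asks workers and then guesses $y^*$. For a \emph{price} $\lambda>0$, let
\[
V(\theta,\lambda)=\min_{\text{tests}}\ \bP(\text{error})+\lambda\,\bE[\text{number of labels}].
\]
Put $w_j=\artanh\theta_j$ and $\ell_j=\sum_{l\leq j}w_ly_l$. After the first $j$ labels, the posterior mean of $y^*$ is $\tanh\ell_j$.

\begin{lemma}
\label{lm:test}
$V(\theta,\lambda)$ depends only on $|\theta_1|,\ldots,|\theta_K|$ and is nonincreasing in each of them. If $1>|\theta_1|\geq\cdots\geq|\theta_K|$, then there are thresholds $B_1\geq\cdots\geq B_K\geq0$ such that the following test is optimal. Ask the workers in order, stop before worker $j$ if $|\ell_{j-1}|\geq B_j$, and output the sign of the current score.
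\end{lemma}

PVTA runs this test with optimistic reliabilities and a price that tracks the remaining budget. It interleaves the tests with pure exploration, as shown in Algorithm~\ref{alg}. All estimates and counters are kept separately for each context, and we omit the superscript $s$. The only parameter is
\begin{equation}
\label{eq:eta}
\eta=\min\{x^{1/4},(b^2x)^{1/3}\}\leq1.
\end{equation}

\begin{algorithm}[t]
\caption{Peer-Verified Task Assignment (PVTA)}
\label{alg}
\begin{algorithmic}[1]
\STATE Put the tasks in uniformly random order. Set $b'=b(1-N^{-1/2})$ and $R_1=b\sqrt N$.
\STATE For each context, set $U=n=0$, and $\bth_j=\hth_j=k_j=0$ for all $j$.
\FOR{$t=1$ {\bfseries to} $N$}
\STATE Take the $t$-th task, with context $s_t$. Set the price $\lambda_t=3L\sqrt N/R_t$.
\STATE \% \textsf{Adaptive Assignment}
\STATE Compute the optimistic reliabilities $\tth$, the shortlist and its panels.
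\STATE Run the test of Lemma~\ref{lm:test} for $(\tth,\lambda_t)$ on the shortlist, and output its decision.
\STATE If the test stopped inside a safe panel, ask the rest of that panel.
\STATE Let $a_t$ be the number of labels just bought and $u_t$ the number of unverified ones.
\STATE For each verified label, increase $k_j$ by one and add Eqn.~\ref{eq:peer} to the average $\hth_j$.
\STATE \% \textsf{Pure Exploration}
\STATE Set $U\leftarrow U+u_t$ and $n\leftarrow\lfloor\eta U/K\rfloor$.
\STATE Complete the first $n$ tasks of context $s_t$ and compute $\bth$ from them.
\STATE Set $c_t=a_t+2\eta u_t$ and $R_{t+1}=R_t+b'-c_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Pure Exploration}

To \emph{complete} a task is to buy all of its missing labels and, in setting (E), its true label. This costs at most $2K$, so the charges $2\eta u_t$ pay for it in advance. Since $u_t\leq K$, only tasks that have already been processed are completed.

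In setting (E), $\bth_j$ is the average of $y_{i,j}y_i^*$ over the $n$ completed tasks. In setting (M), we use agreement rates in the manner of \citet{bonald16}. Let $\widehat m_j$ and $\widehat m_0$ be the averages over these tasks of
\[
y_{i,j}\,K^{-1/2}\sum_{l\neq j}y_{i,l}\qquad\text{and}\qquad K^{-1}\Big(\sum_ly_{i,l}\Big)^2-1.
\]
With $\zeta=(C_1/50)\sqrt{L/n}$, we look for $(z,\rho)\in[-1,1]^K\times[1,\sqrt K]$ such that
\begin{equation}
\label{eq:moments}
\big|z_j(\rho-z_j/\sqrt K)-\widehat m_j\big|\leq\rho\zeta\quad\text{for all }j,\qquad\big|\rho^2-\|z\|_2^2/K-\widehat m_0\big|\leq\rho\zeta .
\end{equation}
We set $\bth=z$, or $\bth=0$ if no solution is found. In both settings, the confidence radius of $\bth$ is $r=C_1\sqrt{L/(n+1)}$.

\subsection{Adaptive Assignment}

\paragraph{Optimistic reliabilities.} The confidence set of worker $j$ is
\[
I_j=\Big\{z\in[-1,1]:\ |z-\bth_j|\leq r,\quad|z-\hth_j|\leq\frac{C_1L}{\sqrt{\eta(k_j+1)}}+\eta^2|z|\Big\}.
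\]
Take a point $z\in I_j$ of largest modulus, or $z=0$ if $I_j$ is empty. Round $\artanh z$ away from zero to a multiple of $1/N$, and clip it to $[-L,L]$. Call the result $\widetilde w_j$, and put $\tth_j=\tanh\widetilde w_j$. Then $|\tth_j-z|\leq1/N$. The scores lie on a grid of polynomial size, so the thresholds $B_j$ on this grid can be found by dynamic programming.

\paragraph{Shortlist.} Number the workers by decreasing $|\tth_j|$. The \emph{shortlist} consists of the first $m$ workers, where $m\leq\min\{K,L/\lambda_t\}$ is the largest integer with $\sum_{j<m}\tth_j^2<2L$.

\paragraph{Panels.} A shortlisted worker is \emph{strong} if $|\tth_j|>1/2$. The others are \emph{calibrated} if $|\tth_j|\geq6r/\eta$, and \emph{uncalibrated} otherwise. Divide the calibrated workers into \emph{classes} $2^{-p-1}<|\tth_j|\leq2^{-p}$, $p\geq1$. Cut each class, in order, into \emph{blocks}, closing a block as soon as its sum of $\tth_j^2$ reaches $\eta$. Group the closed blocks into consecutive triples, called \emph{panels}. The workers left over at the end of a class form its \emph{remainder}.

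Suppose that the test asks the first member of a panel $P$, and that the score before this query is $\ell$. Let $j'$ be the last member of $P$, and let $v_P=\sum_{j\in P}\tth_j^2$. The panel is \emph{safe} if
\[
|\ell|+C_2\sqrt{Lv_P}<B_{j'},
\]
and \emph{unsafe} otherwise. Labels from safe panels are \emph{verified}, and all other labels are \emph{unverified}.

\paragraph{Peer estimates.} For a block $H$ of a safe panel, let $F_H=\sum_{l\in H}\bth_ly_l\big/\sum_{l\in H}\bth_l^2$. For a member $j$ of the panel, let $H$ and $H'$ be the two blocks that do not contain $j$, and put
\begin{equation}
\label{eq:peer}
Z_j=y_j\,\frac{F_H+F_{H'}}2-\bth_j\,\frac{F_HF_{H'}-1}2 .
\end{equation}
The first term estimates $\theta_j$. The second cancels the first-order effect of the errors in $\bth$.

\section{Theoretical Analysis}
\label{sec:theory}

In this section, we bound the regret of PVTA and then show that no strategy does essentially better.

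The error rate of a strategy is $e=N^{-1}\sum_i\bP(\widehat y_i\neq y_i^*)$. Let $e^*$ be the least error rate of a strategy that knows all $\theta_j^s$ and buys at most $T$ labels from the workers. We define the regret by
\[
\overline R=e-e^*.
\]

\subsection{Upper Bound}

\begin{theorem}
\label{thm:upper}
In either setting, for all context sizes and all $T\geq N$, PVTA spends at most $T$, uses polynomially many arithmetic operations, and satisfies
\[
\overline R\leq CL^C\left[\Big(\frac{SK}N\Big)^{3/8}+\Big(\frac{SK}T\Big)^{1/3}\right].
\]
\end{theorem}

\begin{proof}
We have $c_t\leq3a_t\leq3L/\lambda_t=R_t/\sqrt N$. By induction $R_t\geq b'\sqrt N$, so $\lambda_t\leq4L/b$. The total spending is at most $\sum_tc_t=T-R_{N+1}\leq T$. The numbers $z_t=(b'-c_t)/R_t$ satisfy $|z_t|\leq N^{-1/2}$. Hence $z_t\leq\ln(R_{t+1}/R_t)+1/N$, and
\begin{equation}
\label{eq:price}
\sum_t\lambda_t(b-c_t)\leq3L\sqrt N\,\big(\ln(T/R_1)+1\big)+4L\sqrt N=\tO(\sqrt N).
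\end{equation}

Fix the reliabilities and a task. Any strategy acts on this task as a randomized test, because the other tasks only supply independent randomness. Therefore, for every $\lambda>0$,
\[
\frac1N\sum_iV(\theta^{s_i},\lambda)\leq e^*+\lambda b.
\]
Before step $t$, the remaining tasks form a uniformly random subset of size $N-t+1$. Their context frequencies are within expected $\ell_1$ distance $\sqrt{S/(N-t+1)}$ of the overall frequencies. Since $\lambda_t$ is determined before $s_t$ is drawn and $0\leq V\leq1/2$,
\begin{equation}
\label{eq:dual}
\sum_t\bE\,V(\theta^{s_t},\lambda_t)\leq Ne^*+b\sum_t\bE\lambda_t+\sqrt{SN}.
\end{equation}

With $r$ and $k_j$ taken at the start of step $t$, put
\[
W_t=u_tr^2+\sum_{j\text{ verified at step }t}\frac1{\eta(k_j+1)}.
\]
We have $n+1\geq\eta(U+K)/(2K)$ and $u_t\leq K$. Comparing with harmonic sums in each context gives $\sum_tW_t=\tO(SK/\eta)$ on every sample path.

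We now apply Lemmas~\ref{lm:conf} and \ref{lm:step}, stated below. A step at which some confidence set fails contributes at most $1+3L$ to the left side of \eqref{eq:step}. Summing \eqref{eq:step} over $t$, and using \eqref{eq:price}, \eqref{eq:dual} and the Cauchy--Schwarz inequality, we obtain
\[
\overline R\leq\tO\Big(\sqrt{x/\eta}+\eta^{3/2}+\eta/b+\sqrt{S/N}\Big).
\]
By \eqref{eq:eta}, each term is at most $\max\{x^{3/8},(x/b)^{1/3}\}$. Appendix~\ref{app:conf} explains how to solve \eqref{eq:moments} in polynomial time.
\end{proof}

\begin{lemma}
\label{lm:conf}
With probability at least $1-1/N$, we have $\theta_j^s\in I_j^s$ for all $s$ and $j$ at all steps.
\end{lemma}

\begin{lemma}
\label{lm:step}
Condition on $s_t$ and on all true and potential labels of the first $t-1$ tasks. If $\theta_j^{s_t}\in I_j^{s_t}$ for all $j$, then
\begin{equation}
\label{eq:step}
\bP(\text{error at step }t)+\lambda_t\bE c_t\leq V(\theta^{s_t},\lambda_t)+\tO\Big(\sqrt{\bE W_t}+\eta^{3/2}+\eta\lambda_t+1/N\Big).
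\end{equation}
\end{lemma}

\subsection{Lower Bound}

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $S\geq2$ and $SK\leq cN$. Let $N\leq T\leq cN\sqrt K$ in setting (M), or $N\leq T\leq cNG$ in setting (E). Then there are context sizes such that every strategy has, for some admissible reliabilities,
\[
\overline R\geq c\left[\Big(\frac{SK}N\Big)^{3/8}+\Big(\frac{SK}T\Big)^{1/3}\right].
\]
\end{theorem}

\begin{proof}
We choose a small absolute constant $\alpha>0$, and then choose $c$ small enough in terms of $\alpha$. The constants implicit in $C$ and $\asymp$ depend on neither. In both settings $b\leq cK$. Put
\[
k=\big\lceil(bx^{1/8})^{1/2}\big\rceil,\qquad\gamma=\frac k{500b},\qquad\delta=\alpha\max\{x^{3/8},(x/b)^{1/3}\},\qquad\varepsilon=\frac\delta k .
\]
With $\psi(M)=M\artanh M$ and $h=\artanh\gamma$, define
\[
A=\tanh(kh),\qquad\beta=\frac1{2\psi'(A)},\qquad\lambda=\beta\psi(\gamma),\qquad\nu=\beta\big(\psi(\gamma+\varepsilon)-\psi(\gamma)\big).
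\]
The function $f(M)=(1-M)/2+\beta\psi(M)$ on $[0,1)$ is minimized at $A$.

We have $k\geq2$ exactly when $x^{3/8}>(x/b)^{1/3}$, and in that case $bx^{1/8}\leq k^2\leq4bx^{1/8}$. In both cases $k^2\leq b$, so $k\gamma\leq1/500$. Since $2kh\leq\psi'(A)\leq Ckh$, we get $\lambda\leq1/(2000b)$ and
\begin{equation}
\label{eq:scales}
\lambda\asymp\frac1b,\qquad A\asymp\frac1\beta\asymp k\gamma\asymp k^2\lambda,\qquad\frac\varepsilon\gamma\asymp\frac\delta A\leq Cx^{1/4},\qquad\nu k^2\asymp\delta .
\end{equation}
In setting (E), we also have $\lambda G\geq1$.

One context serves to fix the value of a label at $\lambda$. All its workers have reliability $\gamma_0=1/(8\sqrt b)$. Let $V_0$ be its value $V$ at price $\lambda$, and let $\mu_0$ be the expected length of the test of Lemma~\ref{lm:test}.

The other $S-1$ contexts are \emph{hard}. In each of them, fix $k^2$ disjoint groups of $q=\lfloor K/k^2\rfloor$ workers. Independently for each context and group, with probability $1/2$ the group is \emph{null}, and otherwise one uniformly chosen member is \emph{good}. Good workers have reliability $\gamma+\varepsilon$, and all other workers have reliability $\gamma$. In setting (M) these instances are admissible, because $\gamma,\gamma_0\geq1/\sqrt K$.

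The \emph{margin test} asks workers until one answer leads by $k$ votes or the pool is exhausted. Let $\mu_1$ be its expected length when no worker is good. Appendix~\ref{app:informed} shows that $\mu_1\leq b$ and $2b<\mu_0\leq Cb$. We give the first context
\[
N_0=\Big\lfloor N\,\frac{b-\mu_1}{\mu_0-\mu_1}\Big\rfloor\leq\frac N2
\]
tasks, and spread the other $N_1=N-N_0$ tasks as evenly as possible over the hard contexts. Then $T-\mu_0\leq N_0\mu_0+N_1\mu_1\leq T$.

By Lemmas~\ref{lm:informed} and \ref{lm:learner}, stated below, the regret averaged over the random instance is at least $\nu k^2/128\asymp\delta$.
\end{proof}

In these two lemmas, $\Phi=(N_0V_0+N_1f(A))/N-\lambda b$.

\begin{lemma}
\label{lm:informed}
The average of $e^*$ over the random instance is at most $\Phi-(N_1/N)\,\nu k^2/32$.
\end{lemma}

\begin{lemma}
\label{lm:learner}
For every strategy that is not told the instance, the average of $e$ is at least $\Phi-(N_1/N)\,\nu k^2/64$.
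\end{lemma}

\begin{remark}
The two terms cross at $b=(N/SK)^{1/8}$. Below this point, a larger budget reduces the regret at the rate $T^{-1/3}$. Above it, and throughout the range of Theorem~\ref{thm:lower}, the minimax number of additional wrong labels stays at $N^{5/8}(SK)^{3/8}$, up to logarithmic factors.
\end{remark}

\begin{remark}
If $T\geq NG$, the expert can label every task. If $T\leq cNG$, the two theorems show that the expert removes the need for an informative majority but does not improve the minimax rate. This addresses, in the worst case, the question of \citet{zhang15} about combining workers with experts.
\end{remark}

\section{Review of Existing Methods and Guarantees}
\label{sec:exist}

In this section, we compare our results with the closest earlier work.

\subsection{Bandit-Based Task Assignment}

BBTA \citep{zhang15} charges a worker for disagreeing with the current weighted vote. Its analysis needs no stochastic model of the workers, but it does not control $\overline R$. For example, take $S=1$, $T=N$, a fixed exploration length, and a pool in which half of the workers are perfect and half are spammers. In the adaptive phase BBTA always picks an unlabeled task, so every loss it suffers is zero. Its learning rate decays, and its choice of worker tends to the uniform one. Hence $\overline R\to1/4$ as $N\to\infty$, although its regret in the original sense is not positive.

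\subsection{Learning to Select Workers}

\citet{ho13} calibrate workers on gold-standard tasks, and the requester does not control the order in which workers arrive. \citet{liu15} use no true labels and obtain $O(\log^2N)$ regret against the best fixed set of workers, with constants that depend on the instance. \citet{rangi18} treat worker selection as a budgeted bandit problem. \citet{didwania22} first identify the most cost-effective class of workers and then run a sequential test within it. \citet{bonald16} prove finite, instance-dependent regret for aggregation when the assignment is not controlled. None of these competitors combines worker selection, stopping and budget division optimally.

\subsection{Sequential Testing}

The form of Bayes-optimal sequential tests goes back to \citet{wald48} and \citet{arrow49}. \citet{li17} add worker selection and prove that the stopping boundaries are monotone. In their theory the reliabilities are given, and a worker can be sampled repeatedly. Each of our workers labels a task only once, and Lemma~\ref{lm:test} shows that a fixed order is optimal. We are not aware of a reference for this fact.

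Missing feedback is known to make the learning of tests harder. \citet{hanawal16} find linear minimax regret for a cascade of arbitrarily dependent sensors. \citet{chen25} find a lower bound of order $N^{2/3}$ when rewards depend on unobserved test outcomes.

\subsection{Discussion}

Several of our tools are borrowed. The price is a dual variable, as in bandits with knapsacks and online allocation \citep{agrawal14,badanidiyuru18,balseiro23}. Optimism through monotonicity is used by \citet{agarwal24}, and our monotonicity comes from the comparison of experiments \citep{blackwell53}. The correction in \eqref{eq:peer} is an instance of Neyman orthogonality \citep{chernozhukov18}. Hiding one good worker per group follows \citet{auer02} and \citet{audibert14}. What is new is the rate, the verification scheme that attains it, and the trade-off in Appendix~\ref{app:learner} between the cost of a test and what it reveals about the workers.

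\section{Conclusions and Future Work}
\label{sec:conclusion}

We measured task assignment by true label errors, against the best adaptive use of the same budget. We showed that the minimax regret is $(SK/N)^{3/8}+(SK/T)^{1/3}$ up to logarithmic factors, and that a polynomial-time method attains it without any true label. Three questions remain open.
\begin{itemize}
\item The upper bound holds for all $S$ and all $T\geq N$. The lower bound needs $S\geq2$ and, in setting (M), $T\leq cN\sqrt K$. The rate may be smaller outside this range.
\item Lemma~\ref{lm:test} uses symmetric errors and equal wages. General confusion matrices or unequal wages require a different description of the optimal test.
\item We have not optimized the constants or the logarithmic factors, and we make no claim about the performance of PVTA at small sample sizes.
\end{itemize}

\appendix
\section*{Appendix}

We repeatedly use the following fact.
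\begin{quote}
$(*)$ Suppose that, from every history (including the random seed), the expected remaining length of a procedure is at most $D$. Then its length exceeds $2iD$ with probability at most $2^{-i}$, for each integer $i\geq1$. In particular, its third moment is at most $CD^3$.
\end{quote}
This follows by applying Markov's inequality to successive stretches of $\lfloor2D\rfloor$ steps. It applies to the optimal test with $D=1/(2\lambda)$, because stopping at once costs at most $1/2$.

\section{Proof of Lemma~\ref{lm:test}}

A worker of reliability $\theta$ can simulate one of reliability $\theta'$ whenever $|\theta'|\leq|\theta|$, by random flipping. This proves the first claim, and we may assume that all $\theta_j\geq0$.

Let $V_J(M)$ be the optimal value when the set $J$ of workers remains and the posterior mean is $M$. As a minimum of affine functions, $V_J$ is concave. It is also even, satisfies $V_J(M)\leq(1-|M|)/2$, and vanishes at $\pm1$. So the set of $M\in[0,1]$ at which stopping is optimal is an interval containing $1$. This interval grows as $J$ shrinks. It remains to show that some optimal test either stops at once or begins with the best worker in $J$, whom we call worker $1$.

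We use induction on $|J|$ and assume $M\geq0$ by symmetry. Suppose that an optimal test begins with a worker $j$ with $\theta_j<\theta_1$. We may assume that it then stops if stopping is optimal, and otherwise asks worker $1$. If it stops after both answers, replace $j$ by $1$. If it continues after both answers, exchange the first two queries. The posterior mean has at least as large a modulus after $y_j=1$ as after $y_j=-1$. So the only other case is that it continues exactly when $y_j=-1$.

In this case, ask worker $1$ first, and ask $j$ only if $y_1=-1$. The probability of a second query falls from $(1-\theta_jM)/2$ to $(1-\theta_1M)/2$. Write $p_l=(1+\theta_l)/2$ and $q_l=1-p_l$. Both procedures have the outcome $y_1=y_j=-1$. Their other outcomes have the following probability vectors under $(y^*=1,\,y^*=-1)$:
\[
\text{old: }(p_j,q_j),\ (q_jp_1,p_jq_1);\qquad\qquad\text{new: }(p_1,q_1),\ (q_1p_j,p_1q_j).
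\]
Both old likelihood ratios lie in $[1,p_1/q_1]$. The new ratios are $p_1/q_1$ and a number below $1$. Each old vector is therefore a nonnegative combination of the new ones. The two pairs have the same sum and the new vectors are linearly independent, so the coefficients form a stochastic matrix. Thus the new procedure can simulate the outcome of the old one. It then continues as the old test would, using only workers other than $1$ and $j$. The error probability is unchanged and the cost is no larger. \qed

\section{Proof of Lemma~\ref{lm:conf}}
\label{app:conf}

\paragraph{Completed tasks.} Given the order of the tasks, the first $n$ tasks of a context are i.i.d. We show that $\|\bth-\theta\|_\infty\leq r$ except with probability $2^{-4L}$, for each fixed context and $n$. This is trivial for $n<L$. In setting (E) it is Hoeffding's inequality.

In setting (M), let $\rho_*=\sum_j\theta_j/\sqrt K\geq1$. The means of $\widehat m_j$ and $\widehat m_0$ are $\theta_j(\rho_*-\theta_j/\sqrt K)$ and $\rho_*^2-\|\theta\|_2^2/K$. The variable $K^{-1/2}\sum_l\xi_{i,l}$ equals $\rho_*$ plus a centered term of sub-Gaussian norm at most $C$. So the centered summands of all these averages have sub-exponential norm at most $C\rho_*$. By Bernstein's inequality, with the stated probability, $(\theta,\rho_*)$ satisfies \eqref{eq:moments} even with $\zeta/20$ in place of $\zeta$.

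Put $g_\rho(z)=z(\rho-z/\sqrt K)$. Since $K\geq16$, its slope on $[-1,1]$ is at least $\rho/2$. Let $(z,\rho)$ and $(z',\rho')$ be two solutions of \eqref{eq:moments} with $\rho\leq\rho'$. The number $g_\rho(z_j)$ lies between $0$ and $g_{\rho'}(z_j)$. So it equals $g_{\rho'}(z_j'')$ for some $z_j''$ between $0$ and $z_j$, and
\[
|z_j''-z_j|\leq2(\rho'-\rho),\qquad|z_j'-z_j''|\leq4\zeta .
\]
Hence $z_j'^2\leq z_j^2+8\zeta$. The last constraint in \eqref{eq:moments} then gives $\rho'^2-\rho^2\leq2\rho'\zeta+8\zeta$, so $\rho'-\rho\leq10\zeta$. Thus $\|z-z'\|_\infty\leq24\zeta\leq r$.

To find a solution, scan $\rho$ over a grid of mesh $1/N$, and let $z_j$ minimize $|g_\rho(z_j)-\widehat m_j|$ on $[-1,1]$. At the grid point nearest $\rho_*$, the residuals of $\theta$ are at most $\rho\zeta/10$. Hence $|z_j-\theta_j|\leq0.4\zeta$, and \eqref{eq:moments} holds there.

\paragraph{Peer estimates.} Consider a step at which $\|\bth-\theta\|_\infty\leq r$. A calibrated worker has $|\tth_j-\bth_j|\leq2r$ and $|\tth_j|\geq6r/\eta$. Therefore
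\[
\tfrac23|\tth_j|\leq|\bth_j|\leq\tfrac43|\tth_j|,\qquad|\theta_j-\bth_j|\leq\eta|\bth_j|/4 .
\]
The estimate $Z_j$ is unchanged when all labels of the panel are flipped, so it is a function of the signs $\xi_l$ of the panel. These signs are independent of the true label and of all earlier labels, and the earlier labels determine whether the panel is entered and safe. Conditioning on that event therefore does not change the law of $Z_j$.

Write $\bE[y^*F_H]=1+\sigma$ and $\bE[y^*F_{H'}]=1+\sigma'$, where $|\sigma|,|\sigma'|\leq\eta/4$. By independence of the three blocks,
\[
|\bE Z_j-\theta_j|=\Big|(\theta_j-\bth_j)\frac{\sigma+\sigma'}2-\bth_j\frac{\sigma\sigma'}2\Big|\leq\eta^2|\theta_j|.
\]
In class $p$, put $v_p=\max\{\eta,4^{-p-1}\}\leq1$. Every closed block has $\sum\tth_l^2\in[v_p,5v_p]$. So $F_H$ has sub-Gaussian norm at most $C/\sqrt{v_p}$, and $|\bth_j|\leq C\sqrt{v_p}$. It follows that $Z_j$ has sub-exponential norm at most $C/\sqrt{v_p}\leq C/\sqrt\eta$.

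For a fixed context and worker, center the successive $Z_j$ at their conditional means, and replace them by zero at steps where $\bth$ is inaccurate. By Bernstein's inequality for martingales, the sum of the first $k$ terms has modulus at most $CL\sqrt{k/\eta}$, except with probability $2^{-4L}$. A union bound over contexts, $n$, $j$ and $k$ completes the proof. \qed

\section{Proof of Lemma~\ref{lm:step}}

We drop the index $t$. Let $\bE$ and $\tE$ denote expectations when the reliabilities are $\theta$ and $\tth$, respectively. By the definition of $I_j$,
\begin{equation}
\label{eq:radius}
|\tth_j-\theta_j|\leq3r,\qquad|\tth_j-\theta_j|\leq\frac{CL}{\sqrt{\eta(k_j+1)}}+2\eta^2|\tth_j| .
\end{equation}
The shortlist has at most $L/\lambda$ workers, and its sum of $\tth_j^2$ is at most $2L+1$. In particular, it has $O(L)$ strong workers.

\paragraph{Step 1: change of measure.} Let $d$ be the total variation distance between the laws, under $\theta$ and $\tth$, of the true label together with the labels seen by the test. Let $\pi_j$ be the probability under $\theta$ that the test asks $j$.

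First replace $\theta_j$ by $\tth_j$ for the workers that are not strong. By the chain rule, the Kullback--Leibler divergence is at most $\frac43\sum_j\pi_j(\theta_j-\tth_j)^2$. Then replace the reliabilities of the strong workers. They come first in the order, so they are still asked with probabilities $\pi_j$. By coupling, this second change has total variation at most $\sum_{j\text{ strong}}\pi_j|\theta_j-\tth_j|$. Pinsker's inequality, the Cauchy--Schwarz inequality and \eqref{eq:radius} give
\begin{equation}
\label{eq:tv}
d=\tO\Big(\Big(\sum_j\pi_j(\theta_j-\tth_j)^2\Big)^{1/2}\Big)=\tO\big(\sqrt{\bE W}+\eta^2\big).
\end{equation}
The error indicator, $\lambda a$, and $\lambda$ times any of the label counts below are functions of these data with values in $[0,L]$. Passing between $\bE$ and $\tE$ changes each of their expectations by at most $Ld$.

\paragraph{Step 2: optimism.} If no weight was clipped, then $|\tth_j|\geq|\theta_j|$ for all $j$, so $V(\tth,\lambda)\leq V(\theta,\lambda)$. Otherwise $V(\tth,\lambda)\leq\min\{1/2,\lambda+1/N\}\leq V(\theta,\lambda)+1/N$.

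Restricting to the shortlist raises the value under $\tth$ by at most $2^{-L}$. To see this, truncate the optimal test for the whole pool after $m$ workers. If $m=\lfloor L/\lambda\rfloor$, the truncation matters with probability at most $2^{-L}$, by $(*)$. If $\sum_{j\leq m}\tth_j^2\geq2L$, the Bayes error with $m$ labels is at most $\prod_{j\leq m}(1-\tth_j^2)^{1/2}\leq e^{-L}$. In the remaining case $m=K$.

Under $\tth$ and given $y^*$, the score increments within a panel $P$ are independent. Their total drift has modulus at most $2v_P\leq C\sqrt{v_P}$, and their squares sum to at most $Cv_P$. The thresholds are nonincreasing. By Hoeffding's maximal inequality, the test therefore stops inside a given safe panel with probability at most $2^{-4L}$. Completing safe panels thus adds at most $LK2^{-4L}$ to $\lambda\tE a$. Altogether,
\begin{equation}
\label{eq:main}
\bP(\text{error})+\lambda\bE a\leq V(\theta,\lambda)+\tO(d+1/N).
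\end{equation}
It remains to bound $\eta\lambda\bE u$.

\paragraph{Step 3: an optimal test buys few uninformative labels.} Let $\mathcal Q$ be a subset of the queries of the test such that the membership of each query is known before it is made. We claim that
\begin{equation}
\label{eq:skip}
\lambda\,\tE|\mathcal Q|\leq(1+L)\Big(\tE\sum_{j\in\mathcal Q}\tth_j^2\Big)^{1/2}.
\end{equation}
Consider the test that replaces the answers in $\mathcal Q$ by fair coins and does not pay for them. By the chain rule and Pinsker's inequality, the law of the true label and the transcript changes by at most the square root in \eqref{eq:skip}. The error indicator plus $\lambda$ times the number of queries outside $\mathcal Q$ lies in $[0,1+L]$. So the value of the new test exceeds the old value by at most the right side of \eqref{eq:skip} minus the left side. The old test is optimal on the shortlist under $\tth$, which proves the claim.

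\paragraph{Step 4: few panels are unsafe.} We work under $\tth$. All panels of class $p$ have $v_P\in[3v_p,15v_p]$, with $v_p$ as in Appendix~\ref{app:conf}. Let $D$ be a sufficiently large constant multiple of $L$. Suppose that the test enters an unsafe panel $P$ with score $\ell$, and that the class has at least $D$ panels from $P$ onward.

With conditional probability at least $1/2$ we have $y^*=\sign\ell$, where $\sign0=1$. Given this, consider the potential score increments in these $D$ panels, multiplied by $\sign\ell$. They are independent, have nonnegative means, and are bounded by $C\sqrt{v_p}$. Their total variance is at least $2Dv_p$. By the Berry--Esseen theorem, their sum exceeds $\sqrt{2Dv_p}\geq C_2\sqrt{Lv_P}$ with probability at least $1/10$. Since $P$ is unsafe and the thresholds are nonincreasing, the test then stops by the end of these $D$ panels.

Thus, each time an unsafe panel is entered, the test stops or runs out of panels of this class within $D$ panels with probability at least $1/20$. The expected number of unsafe panels per class is therefore at most $20D$. There are $O(L)$ classes, because calibrated workers have $|\tth_j|\geq r\geq1/\sqrt{N+1}$. So the expected number of unsafe panels and remainders entered is $O(L^2)$.

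\paragraph{Step 5: the unverified labels.} Write $u=u'+u''$, where $u''$ counts the labels of uncalibrated workers. The count $u'$ consists of $O(L)$ strong workers and of the labels in unsafe panels and remainders. In each such panel or remainder, at most three workers close a block, and the others have $\sum\tth_j^2<3\eta$. Applying \eqref{eq:skip} to those others and using Step 4 gives $\lambda\tE u'=\tO(\lambda+\sqrt\eta)$. Hence
\[
\eta\lambda\bE u'=\tO(\eta\lambda+\eta^{3/2}+d).
\]
For the uncalibrated workers, \eqref{eq:skip} gives $\lambda\tE u''\leq(1+L)(6r/\eta)(\tE u'')^{1/2}$, that is, $\lambda\tE u''=\tO(r^2/(\eta^2\lambda))$. So either $\lambda\bE u''\leq2Ld$, or $\lambda\bE u''=\tO(r^2/(\eta^2\lambda))$. In the second case,
\[
(\eta\lambda\bE u'')^2=\tO(r^2\bE u'')=\tO(\bE W).
\]
These bounds, together with \eqref{eq:tv} and \eqref{eq:main}, prove \eqref{eq:step}. \qed

\section{Proof of Lemma~\ref{lm:informed}}
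\label{app:informed}

\paragraph{Wald's identity.} For any test, let $M_t$ be the posterior mean after $t$ labels. Then $\psi(M_t)$ is the conditional expectation of $y^*$ times the score. A label from worker $j$ adds $w_j\theta_j=\psi(\theta_j)$ to this product in expectation. Hence
\begin{equation}
\label{eq:wald}
\psi(M_t)-\sum_{j\text{ asked so far}}\psi(\theta_j)\quad\text{is a martingale.}
\end{equation}
Suppose that a test in a hard context uses $n$ labels, of which $g$ come from good workers, and ends with posterior mean $M$. By \eqref{eq:wald},
\begin{equation}
\label{eq:lagr}
\bE\frac{1-|M|}2+\lambda\bE n=\bE f(|M|)-\nu\bE g.
\end{equation}

\paragraph{The first context.} A test of expected length at most $2b$ has $\bE M^2\leq\bE\psi(M)\leq2b\psi(\gamma_0)\leq1/16$. Its error is therefore at least $3/8$. A majority vote of $\lceil256b\rceil\leq K$ workers has value at most $e^{-2}+257/2000<3/8$. So $\mu_0>2b$. By $(*)$, the length of the optimal test has mean at most $Cb$ and second moment at most $Cb^2$.

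\paragraph{The margin test.} In a hard context with $g_s\leq k^2$ good workers, run the margin test with the good workers first, and take the Bayes decision. Let $\tau$ be its length and $Q_t$ the sum of the first $t$ labels. Given $y^*$ and the past, each step increases $Q_t^2$ in expectation by $1+2\theta_jy^*Q_t\in[1/2,3/2]$. This has two consequences.

First, $(*)$ applies with $D=2k^2$. So $\mu_1\leq2k^2\leq b$ if $k\geq2$, while $\tau=1$ if $k=1$. Second, $\bP(\tau\leq t)\leq3t/(2k^2)\leq1/2$ for $t\leq k^2/4$. Hence $\bE g=\bE\min\{\tau,g_s\}\geq g_s/8$, and the average of this over the instance is at least $k^2/16$.

The final score is $hQ_\tau+(\artanh(\gamma+\varepsilon)-h)Q_{\min\{\tau,g_s\}}$. If the margin $k$ is reached, then $\big||M|-A\big|\leq2\delta$, so
\[
f(|M|)-f(A)\leq C\beta\delta^2\leq C\delta x^{1/4}.
\]
The margin can be missed only if $k\geq2$. This has probability at most $C(k^2/K)^3\leq Cx^{3/8}$, and then $f(|M|)-f(A)\leq CA\leq Cx^{1/8}$. By \eqref{eq:lagr}, the average value of the margin test is at most
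\[
f(A)-\nu k^2/16+C\delta x^{1/8}/\alpha .
\]
The $\chi^2$-divergence between the label vectors with and without the good workers is at most $Ck^2\varepsilon^2=C\delta^2$. By the Cauchy--Schwarz inequality, $|\bE\tau-\mu_1|\leq C\delta k^2\leq C\delta bx^{1/8}$ if $k\geq2$. The difference is zero if $k=1$.

\paragraph{The budget.} Run the optimal test in the first context and the margin test in the hard ones. In every instance, the expected total cost lies between $T(1-C\delta x^{1/8})-Cb$ and $T(1+C\delta x^{1/8})$. The error rate equals the mean value of the tests minus $\lambda$ times their mean cost. Its average is therefore at most
\[
\Phi-(N_1/N)\,\nu k^2/16+C\delta x^{1/8}/\alpha+C/N.
\]
To enforce the budget, skip each task independently with probability $N^{-1/3}+C\delta x^{1/8}$, and stop buying labels when the budget is exhausted. Before this last cutoff, the total cost has mean at most $T(1-N^{-1/3})$ and variance at most $CNb^2$. By Chebyshev's inequality, the cutoff occurs with probability at most $CN^{-1/3}$. The two changes add at most $C(N^{-1/3}+\delta x^{1/8})$ to the error rate.

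Finally, $x\leq c$, and $b\leq cK$ gives $N^{-1/3}\leq c^{1/3}(x/b)^{1/3}\leq c^{1/3}\delta/\alpha$. For small $c$, the additional terms sum to at most $\nu k^2/64\leq(N_1/N)\,\nu k^2/32$. \qed

\section{Proof of Lemma~\ref{lm:learner}}
\label{app:learner}

Fix an instance and a task. Given the data of all other tasks and the random seed, the strategy acts on this task as a deterministic test, which may also ask the expert in setting (E). In the first context, its error probability plus $\lambda$ times its expected cost is at least $V_0$. Indeed, $\lambda G\geq1$, so a guess is better than a query to the expert.

\paragraph{Step 1: the waste of a test.} For a hard task, let $X$ be the event that the expert is asked; it is empty in setting (M). Let $n'$ and $n''$ count the worker labels before and after that query, with $n''=0$ outside $X$. Put $n=n'+n''$. Let $M$ be the posterior mean after the first $n'$ labels, and let $g$ count all labels from good workers. Define the \emph{waste}
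\[
\Gamma=\bE[f(|M|)-f(A)]+\lambda\bE n''+\bP(X)/2\geq0.
\]
The error probability is at least $\bE(1-|M|)/2-\bP(X)/2$. By \eqref{eq:lagr} and $\lambda G\geq1$,
\begin{equation}
\label{eq:waste}
\bP(\text{error})+\lambda\bE[\text{cost}]\geq f(A)+\Gamma-\nu\bE g.
\end{equation}
For $z\in[0,1)$ we have $f(z)-f(A)=\beta[\psi(z)-\psi(A)-\psi'(A)(z-A)]$. Using $\psi''\geq2$, $\psi(A)\leq A\psi'(A)$ and $\psi'(A)z\leq CA^2+\psi(z)/2$, we get
\begin{equation}
\label{eq:convex}
(z-A)^2\leq CA\,(f(z)-f(A)),\qquad\psi(z)\leq CA^2+CA\,(f(z)-f(A)).
\end{equation}
Since $\psi(\gamma)\asymp A\lambda$, \eqref{eq:wald} and \eqref{eq:convex} give
\begin{equation}
\label{eq:length}
\bE n\leq C(k^2+\Gamma/\lambda).
\end{equation}

\paragraph{Step 2: information requires waste.} Let $M_*$ be the final posterior mean, so that $M_*=y^*$ on $X$ and $M_*=M$ otherwise. Put
\[
\Psi=n\,(M_*^2+\gamma^2)\,\one\{n\geq2\text{ or }X\}.
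\]
We claim that
\begin{equation}
\label{eq:info}
\bE\Psi\leq C\big(k^2A^2\,\one\{k\geq2\}+\Gamma/\lambda\big).
\end{equation}
Let $Y$ be the event that $|M_t|\geq3A/2$ for some $t\leq n'$. Let $\sigma$ be the first such $t$, with $\sigma=n'$ outside $Y$. The process $(|M_t|-A)_+^2$ is a submartingale, so \eqref{eq:convex} gives $\bP(Y)\leq C\Gamma/A$. By \eqref{eq:wald} and \eqref{eq:convex},
\[
\psi(\gamma)\,\bE(n'-\sigma)\leq\bE[\psi(M)\one_Y]\leq CA\Gamma .
\]
Hence $\bE(n-\sigma)\leq C\Gamma/\lambda$. Also $|M_\sigma|\leq CA$. So by \eqref{eq:wald}, the expected remaining time until $\sigma$ is at most $Ck^2$ from every history. By $(*)$, $\bE\sigma^3\leq Ck^6$.

Suppose that $k=1$, so that $A=\gamma\asymp\lambda$. A second label agrees with the first with conditional probability at least $1/2$, and then $Y$ occurs. Thus $\bP(n'\geq2)\leq2\bP(Y)\leq C\Gamma/\lambda$. The event $\{n'\geq2\}$ is known after the first label, so $\bE[\sigma\one\{n'\geq2\}]\leq C\bP(n'\geq2)$. Now \eqref{eq:info} follows from
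\[
\Psi\leq2\big(\sigma\one\{n'\geq2\}+(n-\sigma)+\one_X\big).
\]

Suppose that $k\geq2$. Put $Z=\min\{1,\,2(|M|-A)^2+\one_X\}$. Then $\bE Z\leq C\Gamma$ and $M_*^2+\gamma^2\leq CA^2+Z$. Splitting according to whether $\sigma\leq k^2/A$, we get
\[
\Psi\leq2(n-\sigma)+CA^2\sigma+\sigma Z\leq2(n-\sigma)+CA^2\sigma+\frac{k^2}AZ+\frac{A^2\sigma^3}{k^4}.
\]
Taking expectations proves \eqref{eq:info}, because $k^2/A\asymp1/\lambda$.

\paragraph{Step 3: divergences.} Fix a hard context $s$, a worker $j$ in one of its groups, and an instance in which this group is null. Compare it with the instance in which $j$ is made good. The likelihood ratio of the entire history is a product $\prod_i\Lambda_i$ over the tasks of context $s$. If $j$ did not label task $i$, then $\Lambda_i=1$. Otherwise, with expectations under the null instance,
\[
\Lambda_i=\bE\left[\frac{1+(\gamma+\varepsilon)y_{i,j}y_i^*}{1+\gamma y_{i,j}y_i^*}\ \middle|\ \text{observations on task }i\right]=1+\varepsilon\,\frac{y_{i,j}M_*-\gamma}{1-\gamma^2}.
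\]
This also equals $1$ if $y_{i,j}$ is the only observation on the task. Given the other tasks and the seed, $\Lambda_i$ is the likelihood ratio of the transcript of a fixed test, so $\bE\Lambda_i=1$. Since $\Lambda_i\geq1/2$, we have $-\ln\Lambda_i\leq1-\Lambda_i+(\Lambda_i-1)^2$. The Kullback--Leibler divergence from the null instance to the other one is therefore at most
\[
C\varepsilon^2\sum_{i:\,s_i=s}\bE\big[\one\{j\text{ labels }i\}\,(M_*^2+\gamma^2)\,\one\{n\geq2\text{ or }X\}\big].
\]
Let $\kappa_{s,j}$ be this divergence, averaged over all other groups. Let a bar denote the average over the hard tasks and the random instance. Conditioning on a group being null at most doubles the expectation of a nonnegative variable. So \eqref{eq:info} gives
\begin{equation}
\label{eq:kl}
\sum_{s,j}\kappa_{s,j}\leq C\varepsilon^2N\big(k^2A^2\,\one\{k\geq2\}+\overline\Gamma/\lambda\big).
\end{equation}

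\paragraph{Step 4: the good workers are not found.} We show that
\begin{equation}
\label{eq:goal}
\overline\Gamma-\nu\overline g\geq-\nu k^2/64 .
\end{equation}
Since $g\leq k^2$, we may assume that $\overline\Gamma\leq\nu k^2\leq C\delta$. Then \eqref{eq:length} and \eqref{eq:scales} give $\overline n\leq Ck^2$. Moreover, \eqref{eq:kl} gives
\[
\sum_{s,j}\kappa_{s,j}\leq CN\big(\delta^2A^2\,\one\{k\geq2\}+\delta^3b/k^2\big)\leq C\alpha^2Nx=C\alpha^2SK.
\]
For the second inequality, $\delta^3b=\alpha^3x$ if $k=1$. If $k\geq2$, then $\delta=\alpha x^{3/8}$ and $A\asymp k^2/b\asymp x^{1/8}$.

Let $\phi_{s,j}\in[0,1]$ be the fraction of the tasks of context $s$ that worker $j$ labels. A grouped worker is good with probability $1/(2q)$. By Pinsker's and Jensen's inequalities,
\[
\bE[\phi_{s,j}\mid j\text{ is good}]\leq\bE[\phi_{s,j}\mid\text{its group is null}]+\sqrt{\kappa_{s,j}}\leq2\bE\phi_{s,j}+\sqrt{\kappa_{s,j}}.
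\]
Each hard context holds at most a fraction $C/S$ of the hard tasks, and it has $k^2q$ grouped workers. By the Cauchy--Schwarz inequality,
\[
\overline g\leq\frac{\overline n}q+\frac C{Sq}\sqrt{Sk^2q\cdot\alpha^2SK}\leq Ck^2\Big(\frac1q+\alpha\Big).
\]
Since $q\geq1/(2c)$, this is at most $k^2/64$ for small $\alpha$ and $c$, which proves \eqref{eq:goal}.

Finally, sum \eqref{eq:waste} over the hard tasks, and add $V_0$ for each task of the first context. The total cost is at most $T$, so the average error rate is at least $\Phi+(N_1/N)(\overline\Gamma-\nu\overline g)$. With \eqref{eq:goal}, this proves the lemma. \qed

\end{document}
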